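# Genus Inequalities for the Adjoint Fermion Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ribbon graphs of the adjoint fermion one-matrix model carry signs, and we ask whether at finite $N$ the surfaces of higher genus can overturn the sphere. They cannot. For every $N$, each connected Gaussian correlator of traces lies between zero and its planar part, and the truncations of its genus expansion bound it alternately from above and below. The proof rests on a recursion in the matrix size which contains no minus signs. For polynomial potentials it follows that a closed polydisc of couplings, centred at the Gaussian point, is free of zeros of the partition function for all $N$ exactly when the planar free energy converges absolutely on it. For polynomial potentials whose couplings have one specified pattern of phases, we deduce that the double scaling limit of the Berezin integral exists in a half-plane of the scaling variable, where it is given by the Borel sum of the Painlevé I series.

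## 1 Introduction and Summary

Matrix integrals generate sums over discretized surfaces, ordered by genus [1]. The relation between the integral and the sum is usually asymptotic. There are remainder estimates in restricted domains of the coupling [2], and Riemann–Hilbert analysis controls the large $N$ limit near certain critical points [3]. One does not normally expect a fixed matrix integral, say with $N=3$, to be bounded by its spheres and tori at all couplings up to the critical one.

In this paper we show that this happens when the matrix elements anticommute. The adjoint fermion one-matrix model [4, 5] is the Berezin integral over two $N\times N$ Grassmann matrices

$$
Z_N=\int d\psi\,d\bar\psi\; e^{N\,\mathrm{tr}\,V(\bar\psi\psi)},\qquad V(z)=z-\sum_{k\ge1}i^{k-1}\gamma_k z^k . \tag{1.1}
$$

The couplings $\gamma_k$ are complex or formal, so the phases in (1.1) are only a convention. We put

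$$
\hat Z_N(\gamma)=\frac{Z_N(\gamma)}{Z_N(0)},\qquad F^{(N)}=-\frac1{N^2}\log\hat Z_N=\sum_{g\ge0}\frac{(-1)^g}{N^{2g}}\,F_g(\gamma). \tag{1.2}
$$

The last expression is the genus expansion. Finitely many genera contribute to each monomial in $\gamma$.

Ambjørn, Kristjansen and Makeenko [6] found a critical point of this model at which the genus expansion alternates. Paniak and Szabo [7] represented $Z_N$ as a Toeplitz determinant and exhibited the cancellations among its ribbon graphs. They proposed the Borel sum of the alternating Painlevé I series as a definition of two-dimensional quantum gravity. Their work suggests a question which seems not to have been asked: how far can the cancellations go at a given finite $N$?

To answer it, write $|k|=k_1+\dots+k_L$ and normalize the connected correlators of the Gaussian model $V(z)=z$ as

$$
C_N(k_1,\dots,k_L)=(-1)^{L-1}\,i^{|k|-L}\,N^{|k|}\,\Big\langle\prod_{j=1}^L\mathrm{tr}\,(\bar\psi\psi)^{k_j}\Big\rangle_{\rm conn}. \tag{1.3}
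$$

Up to positive factors these are the Taylor coefficients of $F^{(N)}$.

**Theorem 1.** *For all $k_1,\dots,k_L\ge1$ there are finitely many numbers $\beta_j\ge0$, independent of $N$, such that*

$$
C_N(k_1,\dots,k_L)=\sum_{j\ge1}\beta_j\,\prod_{l=0}^{j-1}(N^2-l^2). \tag{1.4}
$$

*In particular $C_N\ge0$ for every integer $N\ge1$.*

We write $A\preceq B$ if every Taylor coefficient of $B-A$ is non-negative.

**Theorem 2.** *For all integers $N\ge1$ and $m\ge0$,*

$$
0\;\preceq\;(-1)^m\Big(F^{(N)}-\sum_{g<m}\frac{(-1)^g}{N^{2g}}F_g\Big)\;\preceq\;\frac{F_m}{N^{2m}} . \tag{1.5}
$$

Thus the error in truncating any correlator has the sign of the first omitted genus and is no larger than it. This is not the Leibniz criterion, because the terms need not decrease. For example,

$$
C_N(4,4)=36N^8-456N^6+1524N^4-1104N^2 . \tag{1.6}
$$

At $N=3$ the partial sums are $236196$, $-96228$, $27216$ and $17280$. At $N=5/2$ the polynomial is negative, so the integrality of $N$ is essential.

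The inequalities (1.5) contain no unspecified constants, and so they remain effective up to the critical point. For the next two results we fix a polynomial potential with

$$
\gamma_2,\dots,\gamma_K\ge0\ \text{ not all zero},\qquad \gamma_k=0\ \text{ otherwise}, \tag{1.7}
$$

and set $\gamma_k(x)=\gamma_kx^{k-1}$. Up to a rescaling of the matrices, this replaces $V$ by $V/x$. Let $x_c$ be the radius of convergence of $F_0(\gamma(x))$.

**Theorem 3.** *Assume (1.7). Then $0<x_c<\infty$, the series $F_0(\gamma(x))$ converges at $x_c$, and every $F_g(\gamma(x))$ converges for $|x|<x_c$. No $Z_N$, $N\ge1$, vanishes at complex couplings $\gamma'$ with $|\gamma'_k|\le\gamma_k(x_c)$ for all $k$. This is sharp: for large $N$ the polynomial $Z_N(\gamma(x))$ has a real zero $x_N>x_c$, of least modulus among its zeros, and $x_N\to x_c$.*

Let $\sum_{g\ge0}u_g\,\xi^{(1-5g)/2}$, with $u_0=1$, be the formal solution of the Painlevé I equation in the normalization of [7],

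$$
u''+u^2=\xi . \tag{1.8}
$$

Its Borel sum $u(\xi)$ is the real tritronquée solution [8].

**Theorem 4.** *Assume (1.7). Put $\kappa=2$ if $V$ is odd and $\kappa=1$ otherwise. There are constants $c,c'>0$ such that, with $x=x_c\exp(-cN^{-4/5}\xi)$,*

$$
\lim_{N\to\infty}\Big(\partial_\xi^2\log\hat Z_N(\gamma(x))+c'N^{2/5}\Big)=\frac\kappa6\,u(\xi), \tag{1.9}
$$

*locally uniformly in ${\rm Re}\,\xi>0$.*

We do not treat ${\rm Re}\,\xi\le0$, multicritical points, or Borel summation at finite $N$.

The weaker statement $F_g\succeq0$ follows at once from the loop equations, which specialize the recursion for dessins d'enfants in [9]. Its analogue for the generalized Brézin–Gross–Witten model is [10, Proposition 3.1]. It gives no information on the sign of the alternating sum over genera. The pattern of Theorems 1–3 is familiar from repulsive gases, where the fugacity series obeys a sign rule and alternating bounds, and where the sign rule determines the zero-free polydiscs [11]. In our alternating bounds the genus takes the place of the order in the fugacity.

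The closest rigorous results concern monomial interactions, for which $Z_N$ is built from special polynomials of Painlevé theory. In the cubic case Buckingham and Miller [12] proved a tritronquée limit for the associated rational Painlevé II functions, in a larger domain than ours. The asymptotic zero-free regions in the quadratic and higher odd cases were studied by Buckingham [13] and by Balogh, Bertola and Bothner [14]. A tritronquée law for the zeros in the quadratic case was conjectured in [15]. These are all statements about large $N$. Theorems 3 and 4 allow any degree and any mixture of even and odd interactions, and the zero-free region is valid at each $N$.

The paper is arranged as follows. In section 2 we derive the positive recursion and prove Theorem 1. In section 3 we combine it with the Virasoro constraints to obtain Theorem 2. Section 4 treats the critical point and proves Theorems 3 and 4. Appendix A locates the critical points of the quadratic model. Appendix B gives an application to a question of [14].

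## 2 Orthogonal Polynomial Solution

In this section we place the models of all sizes in one family of orthogonal polynomials. The weight used in [7] depends on $N$. We use instead one which does not, of the kind introduced by Bertola and Bothner [16] and used in [13, 14].

### 2.1 Determinant Representation

Let $\chi_\lambda(t)$ denote the Schur polynomials [17], with $\exp\sum_kt_kz^k=\sum_j\chi_jz^j$ and $\chi_j=0$ for $j<0$. By [7, section 2.3], $Z_N$ is a constant multiple of

$$
\det[\chi_{N+j-l}]_{j,l=1}^N=\chi_{(N^N)}(t),\qquad \sum_kt_kz^k=NV(z).
$$

We introduce formal variables $s_k$, and define for all $n\ge0$

$$
t_k=\delta_{k1}-i^{k-1}s_k,\qquad \tau_n(s)=\frac{\chi_{(n^n)}(t)}{\chi_{(n^n)}(1,0,\dots)},\qquad f_n=-\log\tau_n . \tag{2.1}
$$

Throughout this section $\partial_k=\partial/\partial s_k$. The homogeneity of Schur polynomials gives

$$
\hat Z_N=\tau_N\big|_{s_k=N^{1-k}\gamma_k},\qquad C_N(k_1,\dots,k_L)=\partial_{k_1}\cdots\partial_{k_L}f_N\big|_{s=0}. \tag{2.2}
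$$

Define a linear functional on Laurent polynomials in $\zeta$ by $\mathcal L(\zeta^j)=(-i)^j\chi_{j+1}(t)$. Since $\partial\chi_j/\partial t_k=\chi_{j-k}$, we have

$$
\partial_k\,\mathcal L(\zeta^j)=i\,\mathcal L(\zeta^{j-k}). \tag{2.3}
$$

By the Jacobi–Trudi formula, the Hankel determinant $\det[\mathcal L(\zeta^{j+l})]_{j,l=0}^{n-1}$ equals $\chi_{(n^n)}$. At $s=0$ it takes the non-zero value $\prod_{j<n}j!/(n+j)!$. Hence there are monic orthogonal polynomials $\pi_n=\zeta^n+p_n\zeta^{n-1}+\cdots$, with norms $h_n=\mathcal L(\pi_n^2)$, whose coefficients are formal power series in $s$. For $n\ge1$ the determinant formulas for orthogonal polynomials give

$$
R_n=\frac{h_n}{h_{n-1}}=\frac{1}{4(4n^2-1)}\,\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2},\qquad p_n=i\,\frac{\chi_{(n+1,n^{n-1})}}{\chi_{(n^n)}} . \tag{2.4}
$$

Pieri's rule says that $\chi_{(n+1,n^{n-1})}+\chi_{(n^n,1)}=t_1\chi_{(n^n)}$. The two diagrams on the left are transposes of one another, so the two terms agree at $s=0$, and $p_n=i/2$ there. We therefore set

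$$
q_0=0,\qquad q_n=p_n-\tfrac i2t_1\quad(n\ge1),\qquad b_n=q_{n+1}-q_n .
$$

All $b_n$ vanish at $s=0$. The three-term recursion reads

$$
(\zeta+b_n)\,\pi_n=\pi_{n+1}+R_n\pi_{n-1},\qquad n\ge1. \tag{2.5}
$$

### 2.2 Recursion Relations

Put $Y_n^{(k)}=\partial_k(f_{n+1}-f_n)=-\partial_k\log h_n$ for $k\geq1$, with the conventions $Y^{(0)}_n=0$ and $\partial_0=0$. Differentiating $h_n=\mathcal L(\pi_n^2)$ and $\mathcal L(\pi_n\pi_{n-1})=0$ by means of (2.3), we find for $k\geq1$

$$
Y_n^{(k)}=-\frac{i}{h_n}\,\mathcal L(\zeta^{-k}\pi_n^2),\qquad \partial_kp_n=-\frac{i}{h_{n-1}}\,\mathcal L(\zeta^{-k}\pi_n\pi_{n-1}). \tag{2.6}
$$

Now multiply (2.5) by $\pi_n$, or by $\pi_{n+1}-R_n\pi_{n-1}$, and apply $-ih_n^{-1}\mathcal L(\zeta^{-k}\,\cdot\,)$. For $n\ge1$ this gives two resolvent identities of the usual Toda type,

$$
\begin{aligned}
\partial_k(q_{n+1}+q_n)&=Y_n^{(k-1)}+b_nY_n^{(k)},\\
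R_{n+1}Y_{n+1}^{(k)}-R_nY_{n-1}^{(k)}&=\partial_{k-1}b_n+b_n\,\partial_kb_n .
\end{aligned} \tag{2.7}
$$

In the first identity with $k=1$, the term $-i\mathcal L(\pi_n^2)/h_n=-i$ has cancelled against the derivative of $p_{n+1}+p_n-q_{n+1}-q_n=it_1$.

The main step is to split the free energy between neighbouring sites. Define $\varphi_n$ by

$$
f_n=\varphi_n+\varphi_{n-1},\qquad \varphi_{-1}=\varphi_0=0 . \tag{2.8}
$$

For odd potentials this is the known factorization into staircase Schur polynomials, recalled in appendix B. In general $e^{-\varphi_n}$ is only a rational function. For $n\ge0$ put

$$
\rho_n=\varphi_{n+1}-2\varphi_n+\varphi_{n-1},\qquad a_n=(2n+1)\,e^{\rho_n},\qquad G_n^{(k)}=Y_n^{(k)}/a_n .
$$

By (2.4) we have $R_n=1/(4a_na_{n-1})$. The definition of $Y_n^{(k)}$ and the identities (2.7) become

$$
\begin{aligned}
\partial_k(\varphi_{n+1}-\varphi_{n-1})&=a_nG_n^{(k)},\\
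\partial_k(q_{n+1}+q_n)&=a_n\big(G_n^{(k-1)}+b_nG_n^{(k)}\big),\\
G_{n+1}^{(k)}-G_{n-1}^{(k)}&=4a_n\big(\partial_{k-1}b_n+b_n\,\partial_kb_n\big).
\end{aligned} \tag{2.9}
$$

These equations also hold at $n=0$ if we set $G_{-1}^{(k)}=\delta_{k1}$. Indeed, $\tau_1=t_1$ and $\tau_2=t_1^4-12s_2^2-12t_1s_3$, and

$$
a_0=\frac1{t_1},\qquad b_0=q_1=\frac{s_2}{t_1},\qquad G_0^{(k)}=\delta_{k1},\qquad G_1^{(k)}=-\frac{1}{3t_1^2}\,\partial_k\frac{\tau_2}{t_1}.
$$

The first two equations are then immediate. Both sides of the third equal $4s_2^2/t_1^4$, $8s_2/t_1^3$ and $4/t_1^2$ for $k=1,2,3$, and both vanish for $k>3$.

### 2.3 Positivity of Correlators

The second equation of (2.9) is solved by an alternating sum over $n$. Its signs are removed by the factor $2n+1$ in $a_n$, once we use the basis

$$
e_j(n)=\binom{n+j}{2j}=\frac1{(2j)!}\prod_{l=0}^{j-1}\big(n(n+1)-l(l+1)\big),\qquad j\ge0 . \tag{2.10}
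$$

Let $\mathcal C$ be the cone of finite non-negative linear combinations of the sequences $e_j$.

This cone is closed under multiplication. To see this, note that

$$
\big(n(n+1)-l(l+1)\big)e_m=(2m+1)(2m+2)\,e_{m+1}+\big(m(m+1)-l(l+1)\big)e_m ,
$$

and that both coefficients are non-negative when $l\le m$. For $j\le m$, multiply $e_m$ successively by the factors of $e_j$. Only indices $m'\ge m>l$ occur, so $e_je_m\in\mathcal C$.

For a sequence $(v_n)_{n\ge0}$, let $y=\mathbf Tv$ be the solution of

$$
y_{n+1}-y_{n-1}=(2n+1)\,v_n,\qquad y_{-1}=y_0=0,
$$

and let $(\mathbf \Lambda v)_n=y_{n+1}-2y_n+y_{n-1}$. Pascal's rule gives

$$
e_{j+1}(n+1)-e_{j+1}(n-1)=\binom{n+j+1}{2j+1}+\binom{n+j}{2j+1}=\frac{2n+1}{2j+1}\,e_j(n),
$$

and it also shows that the second difference of $e_{j+1}$ is $e_j$. Therefore

$$
\mathbf Te_j=(2j+1)\,e_{j+1},\qquad \mathbf\Lambda e_j=(2j+1)\,e_j , \tag{2.11}
$$

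so both operators preserve $\mathcal C$.

The solution of $\tilde y_{n+1}+\tilde y_n=(2n+1)v_n$ with $\tilde y_0=0$ is $\tilde y_n=y_n-y_{n-1}$. Hence (2.9) gives

$$
\partial_k\varphi=\mathbf T\big(e^\rho G^{(k)}\big), \tag{2.12}
$$

together with the closed system

$$
\begin{aligned}
\partial_kb&=\mathbf\Lambda\Big(e^\rho\big(G^{(k-1)}+b\,G^{(k)}\big)\Big),\\
G^{(k)}&=\delta_{k1}e_0+4\,\mathbf T\Big(e^\rho\big(\partial_{k-1}b+b\,\partial_kb\big)\Big),\\
\partial_k\rho&=\mathbf\Lambda\big(e^\rho G^{(k)}\big),
\end{aligned} \tag{2.13}
$$

where $G^{(0)}=0$, and $\rho=b=0$ at $s=0$.

Give $s_k$ the weight $k$. Let $b[\omega]$ and $\rho[\omega]$ be the parts of weight $\omega$, and let $G^{(k)}[\omega]$ be the part of $G^{(k)}$ of weight $\omega-k$. All of these vanish for $\omega=0$. For $\omega\geq1$, since $b$ has no constant term, the first two equations express $\partial_kb[\omega]$ and $G^{(k)}[\omega]$ through parts of index less than $\omega$. The third expresses $\partial_k\rho[\omega]$ through these parts and $G^{(k)}[\omega]$.

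Every operation involved preserves $\mathcal C$. By induction on $\omega$, all Taylor coefficients of $b$, $G^{(k)}$ and $\rho$ lie in $\mathcal C$. By (2.12), those of $\varphi$ are non-negative combinations of the $e_j$ with $j\ge1$. For such $j$,

$$
e_j(N)+e_j(N-1)=\frac{2}{(2j)!}\prod_{l=0}^{j-1}(N^2-l^2).
$$

Together with (2.2) and (2.8), this proves Theorem 1.

As an example, the recursion gives $\partial_4^2\varphi|_{s=0}=725760\,e_4+17280\,e_3$. Thus $\beta_4=36$ and $\beta_3=48$ for $C_N(4,4)$, which is (1.6).

## 3 Topological Expansion

We now pass from the sign of the full sum over genera to the signs of all its remainders. In this section $\partial_k=\partial/\partial\gamma_k$.

### 3.1 Virasoro Constraints

The loop equations of the model [4], [7, section 5.4] state that, for $n\ge0$,

$$
\Big(\sum_{k\ge1}kt_k\frac{\partial}{\partial t_{k+n}}+\sum_{j+l=n}\frac{\partial^2}{\partial t_j\partial t_l}-N^2\delta_{n0}\Big)\,\chi_{(N^N)}(t)=0 . \tag{3.1}
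$$

Here and in the rest of this section $j,l\ge1$. Substituting $t_k=N(\delta_{k1}-i^{k-1}\gamma_k)$, we obtain for $F=F^{(N)}$

$$
\partial_{n+1}F=\delta_{n0}+\sum_kk\gamma_k\,\partial_{k+n}F+\sum_{j+l=n}\Big(\partial_jF\,\partial_lF-\frac1{N^2}\,\partial_j\partial_lF\Big). \tag{3.2}
$$

Give $\gamma_k$ the weight $k$. Since $F(0)=0$, equation (3.2) determines the part of $F$ of a given weight from those of lower weight. Each Taylor coefficient is thus a polynomial in $N^{-2}$, and the terms of (1.2) satisfy

$$
\partial_{n+1}F_g=\delta_{n0}\delta_{g0}+\sum_kk\gamma_k\,\partial_{k+n}F_g+\sum_{j+l=n}\Big(\partial_j\partial_lF_{g-1}+\sum_{g'=0}^g\partial_jF_{g'}\,\partial_lF_{g-g'}\Big), \tag{3.3}
$$

with $F_{-1}=0$.

### 3.2 Alternating Bounds

Fix $N$ and introduce the remainders

$$
E_m=\sum_{g\ge m}\big(-N^{-2}\big)^{g-m}F_g .
$$

Then $E_0=F^{(N)}$, and the middle member of (1.5) is $N^{-2m}E_m$.

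Let $m\ge1$. Multiply (3.3) by $(-N^{-2})^{g-m}$ and sum over $g\ge m$. In the quadratic term, separate $g'\ge m$ from $g'<m$. The result is

$$
\partial_{n+1}E_m=\sum_kk\gamma_k\,\partial_{k+n}E_m+\sum_{j+l=n}\Big(\partial_j\partial_lE_{m-1}+\partial_jE_m\,\partial_lE_0+\sum_{g'<m}\partial_jF_{g'}\,\partial_lE_{m-g'}\Big). \tag{3.4}
$$

Induction on the weight in (3.3) gives $F_g\succeq0$. Theorem 1 gives $E_0\succeq0$. Induction on the weight in (3.4) then gives $E_m\succeq0$ for all $m$. Finally,

$$
E_m=F_m-N^{-2}E_{m+1}\preceq F_m .
$$

This proves Theorem 2.

It follows that at any complex couplings for which $F_0,\dots,F_m$ converge absolutely,

$$
\Big|F^{(N)}(\gamma)-\sum_{g<m}\frac{(-1)^g}{N^{2g}}F_g(\gamma)\Big|\le\frac{F_m(|\gamma_1|,|\gamma_2|,\dots)}{N^{2m}} . \tag{3.5}
$$

## 4 Critical Behaviour

From now on we assume (1.7). Theorem 2 reduces our remaining questions to properties of the individual $F_g$. We first determine their singularities. The outcome is the familiar one of pure gravity [1, 6, 7], but we need to know that it occurs exactly at the radius of convergence, for every potential in our class. We use Pringsheim's theorem several times: a power series with non-negative coefficients is singular at its radius of convergence, if that radius is finite and positive [18].

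### 4.1 String Equations

Introduce the generating functions

$$
G_n=\sum_{k\geq1}G_n^{(k)}\zeta^{k-1},\qquad H_n=2\sum_{k\geq1}\frac{\partial q_n}{\partial s_k}\,\zeta^{k-1},\qquad w_n=a_n(\zeta+b_n).
$$

The last two equations of (2.9) say that $H_{n+1}+H_n=2w_nG_n$ and $G_{n+1}-G_{n-1}=2w_n(H_{n+1}-H_n)$. Hence $G_nG_{n-1}-H_n^2$ is independent of $n$. Its value at $n=0$ is $1$.

Now substitute $s_k=\epsilon^{k-1}\gamma_k$ and $\zeta\to\epsilon\zeta$. Regard $\rho=\rho_n$, $b=b_n/\epsilon$ and $\epsilon^{k-1}G_n^{(k)}$ as functions of $x=(n+\frac12)\epsilon$. The system (2.13) keeps its form, with derivatives in $\gamma_k$ and with $\epsilon^2\mathbf T$ in place of $\mathbf T$. The polynomials

$$
(2j)!\,\epsilon^{2j}e_j=\prod_{l<j}\big(x^2-(l+\tfrac12)^2\epsilon^2\big)
$$

form a basis of $\mathbb R[x^2,\epsilon^2]$ over $\mathbb R[\epsilon^2]$, so $\epsilon^2\mathbf T$ and $\mathbf\Lambda$ preserve this ring. By the induction of section 2.3, the coefficient of each monomial in $\gamma$ belongs to it.

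Such a coefficient is homogeneous in $(x,\epsilon)$, and each factor $\gamma_k$ raises its degree by $k-1\ge1$. We may therefore give the $\gamma_k$ their numerical values and obtain formal power series in $x^2$ and $\epsilon^2$. In $b$ the degree is $|k|-L-1$, which must be even. Hence $b=0$ when $V$ is odd.

Put $A=2xe^\rho$, so that $w=A(\zeta+b)$. Eliminating $H$, and using polynomiality in $n$, we get the identity of formal series

$$
G(x+\tfrac\epsilon2)\,G(x-\tfrac\epsilon2)=1+\Big(\frac{1}{\cosh(\epsilon\partial_x/2)}\,(wG)\Big)^2 . \tag{4.1}
$$

Through order $\epsilon^2$ it reads

$$
(1-w^2)G^2=1-\tfrac14\epsilon^2\big(GG''-G'^2+wG\,(wG)''\big),
$$

where primes denote $x$-derivatives. Solving (4.1) order by order, we find that its unique solution with constant term $1$ is

$$
G=\frac{1}{\sqrt{1-w^2}}\Big(1+\sum_{j\ge1}\epsilon^{2j}\,\mathcal P_j\Big),\qquad \mathcal P_1=-\frac{w\,w''}{4(1-w^2)^2}+(\text{a multiple of }w'^2). \tag{4.2}
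$$

Each $\mathcal P_j$ is a polynomial in $w',w'',\dots$, with $2j$ derivatives in every term and with coefficients in $\mathbb R[w,(1-w^2)^{-1}]$. The series is invariant under $w\to-w$.

For a power series $X=\sum_kX_k\zeta^k$ put

$$
\ell(X)=X_1-\sum_{k=2}^Kk\gamma_kX_k .
$$

Write the two linear constraints in (3.1) for consecutive matrix sizes, and subtract. With $Y=AG$ this gives the string equations

$$
\ell(\zeta Y)=2x,\qquad \ell(Y)=0 . \tag{4.3}
$$

We take $\zeta_\pm=-b\pm1/A$ as the unknowns and write $d=\zeta_+-\zeta_-$. Then $w=(2\zeta-\zeta_+-\zeta_-)/d$, and (4.2) becomes

$$
Y=Y_0\Big[1+\frac{\epsilon^2d^2\,w}{32(\zeta_+-\zeta)(\zeta-\zeta_-)}\Big(\frac{\zeta_+''}{\zeta_+-\zeta}+\frac{\zeta_-''}{\zeta-\zeta_-}\Big)+\cdots\Big], \tag{4.4}
$$

where $Y_0=\big((\zeta_+-\zeta)(\zeta-\zeta_-)\big)^{-1/2}$. The dots stand for terms of order $\epsilon^2$ which are quadratic in first derivatives, and for terms of higher order in $\epsilon$.

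The free energy $\mathcal F=\epsilon^2f_n$, as a function of $x=n\epsilon$, is

$$
\mathcal F=\sum_g(-\epsilon^2)^g\,\mathcal F_g,\qquad \mathcal F_g(x)=x^{2-2g}F_g(\gamma(x)).
$$

By Theorems 1 and 2, each $\mathcal F_g$ is a power series with non-negative coefficients. The relation $f_{n+1}-2f_n+f_{n-1}=\rho_n+\rho_{n-1}$ gives

$$
\mathcal F''=-2\Big(1+\sum_{j\ge1}\nu_j\,\epsilon^{2j}\partial_x^{2j}\Big)\log(x\,d), \tag{4.5}
$$

with numerical constants $\nu_j$.

### 4.2 Planar Limit

In this subsection we first set $\epsilon=0$. Put $z_\pm=1/\zeta_\pm=S\pm\sqrt{S^2+r^2}$. Then $Y_0=r\,\Pi$, where

$$
\Pi=(1-2S\zeta-r^2\zeta^2)^{-1/2}=\sum_kP_k\,\zeta^k .
$$

Each $P_k$ is a combination, with positive coefficients, of all the monomials $S^{k-2j}r^{2j}$. The string equations read

$$
r=2x+r\sum_kk\gamma_kP_{k-1},\qquad S=\sum_kk\gamma_kP_k . \tag{4.6}
$$

They have a unique formal solution vanishing at $x=0$. It converges near the origin and has non-negative coefficients. For the moment let $x_c$ denote the smaller of the radii of convergence of $r$ and $S$. We shall see in section 4.3 that this agrees with the definition in section 1.

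On $(0,x_c)$ the first equation gives $\sum_kk\gamma_kP_{k-1}<1$. This bounds $S$, and it also bounds $r$ if an odd coupling is present. If an even coupling is present, the second equation bounds $r$. Since $r\ge2x$, the radius $x_c$ is finite. Moreover $r$ and $S$ have finite limits at $x_c$, where $\zeta_+>0>\zeta_-$.

Using $\ell(Y_0)=0$ we compute

$$
M_\pm\equiv\ell\Big(\frac{Y_0}{\zeta_\pm-\zeta}\Big)=r\,z_\pm^2\,(1-\sigma_\pm),\qquad \sigma_\pm=\sum_kk\gamma_k\sum_{j=0}^{k-1}z_\pm^j\,P_{k-1-j}. \tag{4.7}
$$

Since $|z_-|\le z_+$, we have $\sigma_-\le\sigma_+$. If $V$ is not odd, then $S>0$ and the inequality is strict. If $V$ is odd, then $S=0$ and $\sigma_-=\sigma_+$.

Along the solution, the Jacobian matrix of $(\ell(Y_0),\ell(\zeta Y_0))$ with respect to $(\zeta_+,\zeta_-)$ is

$$
-\frac12\begin{pmatrix}M_+&M_-\\ \zeta_+M_+&\zeta_-M_-\end{pmatrix}. \tag{4.8}
$$

Differentiating (4.3) gives $d\,M_\pm\zeta_\pm'=\mp4$. So $M_\pm\neq0$ on $(0,x_c)$, and by continuity $\sigma_+<1$ there. At $x_c$ the matrix (4.8) must be singular, by Pringsheim's theorem and the implicit function theorem. As $\sigma_-\le\sigma_+\le1$, we conclude that

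$$
M_+(x_c)=0,\qquad\text{and}\qquad M_-(x_c)=0\ \text{ if and only if $V$ is odd}. \tag{4.9}
$$

Using $\ell(Y_0)=M_+=0$, we also find at $x_c$

$$
M\equiv-\ell\Big(\frac{Y_0}{(\zeta_+-\zeta)^2}\Big)=-r\,z_+^4\;\ell\Big(\frac{\zeta^2\,\Pi}{(1-z_+\zeta)^2}\Big)>0 . \tag{4.10}
$$

The inequality holds because the last series has no linear term, while its coefficients of degree at least two are positive.

The higher orders of $\zeta_\pm$ in $\epsilon^2$ are obtained uniquely from (4.3) by inverting (4.8). They are therefore meromorphic at $x=0$ and continue analytically along $(0,x_c)$. By (4.5) and Pringsheim's theorem, every $F_g(\gamma(x))$ converges for $|x|<x_c$. Since $\mathcal F_0''=-2\log(xd)$ stays bounded as $x\uparrow x_c$, the planar series also converges at $x_c$.

### 4.3 Higher Genera

From here on $d$ and $M_-$ denote planar values at $x_c$. Let $\zeta_\pm^c$ be the critical values of $\zeta_\pm$, and put $\delta_\pm=\zeta_\pm-\zeta_\pm^c$. We write (4.3) as $\ell\big((\zeta-\zeta_\mp^c)Y\big)=2x$ and expand in $\delta_\pm$. A typical term contains $\epsilon^{2j}$ and $l$ factors $\delta_\pm$, which carry $2j$ derivatives in all. We call $j+l$ its order. From (4.4), (4.9) and (4.10) we get

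$$
2(x_c-x)=\frac{3dM}8\Big(\delta_+^2+\frac{d\,\epsilon^2}{12}\delta_+''\Big)+\frac{3M_-}8\Big(\delta_-^2-\frac{d\,\epsilon^2}{12}\delta_-''\Big)+(\text{order}\ge3), \tag{4.11}
$$

$$
2(x_c-x)=-\frac d2\,M_-\,\delta_-+(\text{order}\ge2). \tag{4.12}
$$

Let $\eta=\sqrt{x_c-x}$ and $\hbar=\epsilon^2\eta^{-5}$. Let $\mathcal R$ be the ring of formal series in $\hbar$ whose coefficients are convergent power series in $\eta$. The derivative $\partial_x$ maps $\eta^l\mathcal R$ into $\eta^{l-2}\mathcal R$. So if $\delta_\pm\in\eta\mathcal R$, the typical term lies in $\hbar^j\eta^{j+l}\mathcal R$.

We look for a solution with $\delta_+=\eta v$ and $v\in\mathcal R$. If $V$ is not odd, we take $\delta_-=\eta^2\tilde v$ with $\tilde v\in\mathcal R$. If $V$ is odd, we take $\delta_-=-\delta_+$. In that case $\ell(Y)=0$ holds by parity, and (4.12) can be discarded. In both cases the term containing $M_-$ in (4.11) lies in $\eta^3\mathcal R$. After division by $\eta^2$, that equation becomes

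$$
\frac{3dM}{16}\Big(v^2+\frac d{12}\,\hbar\,\eta^3(\eta v)''\Big)=1\pmod{\eta\mathcal R}. \tag{4.13}
$$

When $V$ is not odd, (4.12) divided by $\eta^2$ determines $\tilde v$ in terms of $v$ modulo $\eta\mathcal R$.

At $\hbar=\eta=0$ the divided equations have the solutions $v=\pm(16/3dM)^{1/2}$, with invertible Jacobian. For either sign, the implicit function theorem gives the $\hbar^0$ term of a solution. Each further term is found from a linear system with the same Jacobian. We thus obtain two solutions in $\mathcal R$.

One of them is the solution we want. At $\epsilon=0$, after elimination of $\delta_-$, equation (4.11) has a root of multiplicity exactly two at $x=x_c$. So the two branches just found are the only nearby planar solutions. The branch of section 4.2 is the one with $v>0$, because $\zeta_+$ decreases with $x$. For $x<x_c$ the higher orders are unique.

Equation (4.5) now gives

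$$
\mathcal F''=-2\log(x_cd)-\kappa\,W\pmod{\eta^2\mathcal R},\qquad W=\frac{2\eta}{d}\,v\big|_{\eta=0}, \tag{4.14}
$$

where $v$ is evaluated at fixed $\hbar$. By (4.13),

$$
W^2+\frac{\epsilon^2}6\,W''=B\,(x_c-x),\qquad B=\frac{64}{3d^3M}.
$$

A rescaling turns this into (1.8). Explicitly,

$$
W=\frac{\epsilon^2}{6\alpha^2}\sum_{g\ge0}u_g\Big(\frac{x_c-x}{\alpha}\Big)^{(1-5g)/2},\qquad 36B\alpha^5=\epsilon^4 . \tag{4.15}
$$

At each genus, (4.14) is the beginning of a convergent expansion in $\eta$, so it holds for complex $x$ near $x_c$ in the disc $|x|<x_c$. In particular $\mathcal F_0''$ has a square root singularity. Hence $x_c$ is indeed the radius of convergence of $F_0(\gamma(x))$.

### 4.4 Zeros of the Partition Function

Suppose that $|\gamma_k'|\le\gamma_k(x_c)$ for all $k$. By Theorem 2 with $m=0$, the series $F^{(N)}(\gamma')$ converges absolutely. The formal identity $\hat Z_N=\exp(-N^2F^{(N)})$ therefore holds at $\gamma'$, and

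$$
|\hat Z_N(\gamma')|\;\ge\;\hat Z_N(\gamma(x_c))\;\ge\;e^{-N^2F_0(\gamma(x_c))}\;>\;0 . \tag{4.16}
$$

Conversely, $\hat Z_N(\gamma(x))$ is a polynomial in $x$ of degree at most $N^2$. It is not constant for large $N$, since $F^{(N)}\to F_0$ coefficientwise. Let $x_N$ be the least modulus of its zeros. This is the radius of convergence of $F^{(N)}(\gamma(x))$, so by Theorem 1 and Pringsheim's theorem $x_N$ is itself a zero. By (4.16) we have $x_N>x_c$. Furthermore,

$$
[x^j]\,F^{(N)}(\gamma(x))=\frac1{jN^2}\sum_{\text{zeros }x_*}x_*^{-j}\;\le\;x_N^{-j}.
$$

Letting $N\to\infty$ gives $[x^j]F_0(\gamma(x))\le(\limsup x_N)^{-j}$ for all $j\geq1$. Hence $\limsup x_N\le x_c$. This completes the proof of Theorem 3.

### 4.5 Double Scaling Limit

Take $\epsilon=x_c/N$ in (4.15). Then $\alpha=c\,x_cN^{-4/5}$, and the constants of Theorem 4 are

$$
c=\Big(\frac{d^3M}{768\,x_c}\Big)^{1/5},\qquad c'=c^2\,(x\partial_x)^2F_0(\gamma(x))\Big|_{x=x_c}. \tag{4.17}
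$$

Put $x=x_c\exp(-cN^{-4/5}\xi)$, and let $\Gamma_g(\xi)=(-1)^{g+1}N^{2-2g}F_g(\gamma(x))$ be the genus $g$ term of $\log\hat Z_N$. Equations (4.14) and (4.15) give

$$
\partial_\xi^2\,\Gamma_g+\delta_{g0}\,c'N^{2/5}\;\longrightarrow\;\frac\kappa6\,u_g\,\xi^{(1-5g)/2}, \tag{4.18}
$$

locally uniformly in ${\rm Re}\,\xi>0$. Here the terms with fewer than two derivatives on $\mathcal F_g$ tend to zero, apart from the constant at genus zero which is included in $c'$.

It remains to sum over genera. The operator $\partial_\xi^2$ multiplies each power $x^j$ by a non-negative number, and $|x(\xi)|=x({\rm Re}\,\xi)$. So Theorem 2 gives, for every $N$ and $m$,

$$
\Big|\partial_\xi^2\Big(\log\hat Z_N-\sum_{g<m}\Gamma_g\Big)(\xi)\Big|\le\big|(\partial_\xi^2\,\Gamma_m)({\rm Re}\,\xi)\big| . \tag{4.19}
$$

With $m=1$, this shows that the analytic functions $\frac6\kappa\big(\partial_\xi^2\log\hat Z_N+c'N^{2/5}\big)$ are locally bounded in the half-plane. By Montel's theorem they form a normal family. Every subsequential limit $\tilde u$ satisfies

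$$
\Big|\tilde u(\xi)-\sum_{g<m}u_g\,\xi^{(1-5g)/2}\Big|\le|u_m|\,({\rm Re}\,\xi)^{(1-5m)/2},\qquad m\ge1 . \tag{4.20}
$$

From (1.8) we have

$$
2u_g=-\tfrac14(5g-6)(5g-4)\,u_{g-1}-\sum_{j=1}^{g-1}u_ju_{g-j}.
$$

By induction $|u_g|\le(2g)!$, since the two terms on the right are then at most $\frac{25}{16}(2g)!$ and $\frac16(2g)!$ in modulus.

We now apply Watson's theorem [19]. It concerns a function of a small variable $\lambda$, analytic in a sector of opening greater than $\pi$ bisected by the positive axis. If the remainders of order $j$ in its asymptotic series are bounded by $C^{j+1}j!\,|\lambda|^j$, then the function equals the Borel sum of that series.

By (4.20), the function $\tilde u/\sqrt\xi$ satisfies these bounds with $\lambda=\xi^{-5/4}$ in the sector $|\arg\xi|\le9\pi/20$. In the variable $\lambda$ this sector has opening $9\pi/8$. Hence every subsequential limit is the Borel sum $u$, and Theorem 4 follows.

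## Appendix A  The Quadratic Potential

The main example of [7] is $V(z)=z+\frac12g_2z^2$. It corresponds to $\gamma_2=\frac12$ and $g_2=-ix$. Equations (4.6) and (4.5) reduce to

$$
S(2-3S)(1-S)^2=4x^2,\qquad \mathcal F_0''=\log\frac{2-3S}{2(1-S)^3}. \tag{A.1}
$$

The derivative of the quartic on the left is $2(1-S)(1-6S+6S^2)$. Its first positive zero is $S=(3-\sqrt3)/6$, which gives

$$
x_c=\frac{\sqrt{3+2\sqrt3}}{12}\approx0.2119 .
$$

Thus no $Z_N$ vanishes in $|g_2|\le x_c$, and no larger disc centred at the origin has this property.

Since $Z_N$ is even in $g_2$, Theorem 4 applies at both points $g_2=\pm ix_c$. Under $g_2=-1/(2y^2)$ they correspond to the corners $y^4=36-24\sqrt3$ found in [13]. The critical coupling is stated in [7] to be real and positive. However, for real $g_2$ the branch of (A.1) through the Gaussian point has $S\le0$ and meets no singularity. On this branch, the continuum limit described in [7] is reached at imaginary coupling.

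## Appendix B  Higher Vorob'ev–Yablonski Polynomials

Fix $m\ge1$, and let $Q_n(y)$ be the Vorob'ev–Yablonski polynomials of the $m$-th member of the Painlevé II hierarchy. By [14, Theorem 1.2 and equation (1.17)], $Q_n$ is the monic polynomial with

$$
Q_n^2\propto\chi_{((n+1)^n)}(t),\qquad t_1=y,\quad t_{2m+1}=-\frac1{2m+1},
$$

all other times being zero. The Desnanot–Jacobi identity gives

$$
\chi_{(n^n)}^2=\chi_{((n+1)^n)}\,\chi_{((n-1)^n)}+\chi_{(n^{n+1})}\,\chi_{(n^{n-1})} .
$$

When the even times vanish, Schur polynomials are invariant under transposition. Hence $\chi_{(n^n)}\propto Q_nQ_{n-1}$, and

$$
e^{-\varphi_n}=y^{-n(n+1)/2}\,Q_n(y)\qquad\text{at}\qquad (2m+1)\,s_{2m+1}=(-1)^my^{-2m-1}.
$$

Take $\gamma_{2m+1}=1/(2m+1)$ and $N=n$, so that $x^{2m}=(-1)^mn^{2m}y^{-2m-1}$. Equation (4.6) reads $x=\frac r2-\binom{2m}m(\frac r2)^{2m+1}$, and $x_c$ is the maximum of the right-hand side over $r>0$. Theorem 3 shows that, for every $n\geq1$, all roots of $Q_n$ satisfy

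$$
|y|^{2m+1}<n^{2m}\,x_c^{-2m},\qquad x_c^{-2m}=(2m+1)\binom{2m}m\Big(\frac{2m+1}{2m}\Big)^{2m}. \tag{B.1}
$$

The constant is optimal. The sequences $e_j$ are non-decreasing, so $0\preceq\varphi_{n-1}\preceq\varphi_n$, and $\varphi_n$ has the same radius of convergence as $f_n$. The zero $x_n$ of section 4.4 therefore comes from $Q_n$. It follows that each of the $2m+1$ solutions of $y^{2m+1}=(-1)^mx_c^{-2m}$ is a limit of roots of maximal modulus of $Q_n(n^{2m/(2m+1)}y)$.

These are the points (1.23) of [14]. They appear there numerically as the outer vertices of the root pattern, but the authors note that their method does not place them on the boundary of the root region in general. The argument above shows that they are outermost limit points of the rescaled roots for every $m$.
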